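# An Elementary Stability Proof for Hybrid Tracking Feedback on $SO(3)$ and $SE(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Tayebi proposed a hybrid attitude tracking law built from one potential function on $SO(3)\times\mathbb R$, whose scalar argument is reset near the undesired critical points. We give a short proof of their main theorem that replaces the hybrid invariance principle by one integration by parts over a time interval of length one. Under their gap assumption, for a continuously differentiable potential and a bounded, forward complete reference, we show that the target set is stable, that maximal solutions are complete and jump finitely often, and that each of them converges unless the scalar variable escapes to infinity. An example shows that escape can occur, so the original statement needs the boundedness that its proof uses. Global asymptotic stability holds exactly when there is no escape, and in particular for every such potential with compact sublevel sets, including the one constructed by Wang and Tayebi. The same estimate gives semi-global exponential convergence under two additional gradient bounds, and the stability proof carries over to $SE(3)$.

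## I. Introduction

No continuous time-invariant feedback makes a given attitude of a rigid body globally asymptotically stable [2]. Synergistic hybrid feedback avoids this obstruction by switching among several potential functions [3]–[5]. Wang and Tayebi [1] replaced the family by a single potential function $U(R,\theta)$. The auxiliary scalar $\theta$ descends the gradient of $U$, and it is reset whenever a reset lowers $U$ by a prescribed amount. Their main result, [1, Theorem 1], asserts global asymptotic stability (GAS) and finiteness of the number of jumps, provided that a reset is forced at each undesired critical point. The mechanism has since been extended to affine nonlinear systems [6], pose synchronization [7] and attitude games [8].

The energy of the closed loop is only a weak Lyapunov function, because its derivative does not involve the attitude gradient. The proofs in [1] and [6] overcome this with the general theory of hybrid systems [9]. They check the hybrid basic conditions, apply a hybrid invariance principle [10], identify the largest invariant set, and obtain completeness from an existence theorem with a tangent cone condition. Two other routes appear in related problems. Wu, Kaufman and Lee [11] treat a hybrid observer by Barbalat's lemma, using a bound on the second derivative of the gradient term. Strict Lyapunov functions, as in [12] and [1, Proposition 1], require a derivative of the gradient and the tuning of a cross term.

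*Contributions:* We prove the theorem without any of these tools. The energy balance makes the velocity square integrable, so the configuration is almost constant on late unit time intervals. Averaging the momentum equation over such an interval bounds the mean gradient by the mean speed. Hence every limit point of the configuration is a critical point in the flow set, and there is only one such point. The proof, given in full in Appendix A, needs only integration by parts, the Cauchy–Schwarz inequality and Peano's existence theorem. It never differentiates the gradient.

The proof also isolates a hypothesis missing from [1, Theorem 1]. The argument in [1] asserts that all solutions are bounded, which does not follow from the stated assumption (Example 1). Our Theorem 1 establishes every other conclusion under that assumption alone, and shows that boundedness of $\theta$ is necessary and sufficient for GAS. The potential designed in [1] is unaffected. Under the additional gradient bounds of [1], the same averaging estimate also yields the exponential convergence result, with no cross term. The smoothed and velocity-free controllers of [1] are not considered here.

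The controller, the energy function and the count of jumps are taken from [1], which builds on [3], [4]. Working on unit time intervals is a classical idea for damped gradient systems [13], and comparing the energy with its loss over such an interval is the method of Nakao [14]. An alternative between convergence and escape is known for damped gradient systems with definable potentials [15]. Our contribution is to show that these elementary ideas suffice for the hybrid tracking problem.

*Organization:* Sections II–IV give the notation, the tracking problem and the feedback. Section V states the stability results, Section VI verifies their hypotheses for the potential of [1], and Section VII treats $SE(3)$. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. For $y\in\mathbb R^3$, the matrix $y^\times$ represents the cross product with $y$.

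Let $q=(R,\theta)\in SO(3)\times\mathbb R$ and $\mathcal A_o:=(I_3,0)$. A *potential function* is a $C^1$ function $U:SO(3)\times\mathbb R\to\mathbb R_{\ge0}$ that vanishes exactly at $\mathcal A_o$. Its gradient is represented by the continuous functions $a(q)\in\mathbb R^3$ and $b(q)\in\mathbb R$ defined by

$$
\frac{d}{ds}\Big|_{s=0}U\big(Re^{sy^\times},\theta+s\nu\big)=a(q)^\top y+b(q)\nu,\qquad y\in\mathbb R^3,\ \nu\in\mathbb R. \tag{1}
$$

In the notation of [1], $a=2\psi(R^\top\nabla_RU)$ and $b=\nabla_\theta U$. The set of critical points is $\Psi_U:=\{q: a(q)=0,\ b(q)=0\}$.

### B. Hybrid Systems Framework

We use only the definitions of [9]. A solution $x(t,j)$ is indexed by the elapsed time $t$ and the number $j$ of jumps. Between jumps it is locally absolutely continuous, stays in the flow set and obeys the flow equations almost everywhere. It may jump only from the jump set. It is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

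Let $|x|_{\mathcal A}$ be the distance to a compact set $\mathcal A$. This set is *stable* if, for every $\epsilon>0$, all solutions starting close enough to $\mathcal A$ satisfy $|x(t,j)|_{\mathcal A}\le\epsilon$ throughout. It is *GAS* if, in addition, every maximal solution is complete and $|x(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$.

## III. Problem Formulation

A rigid body with inertia $J=J^\top>0$ and torque input $\tau$ obeys $\dot R=R\omega^\times$ and $J\dot\omega=-\omega^\times J\omega+\tau$. The reference satisfies

$$
\dot R_r=R_r\omega_r^\times,\qquad \dot\omega_r=z,\qquad \|z\|\le m,\qquad (R_r,\omega_r)\in\mathcal W_d, \tag{2}
$$

where $m>0$ and $\mathcal W_d\subset SO(3)\times\mathbb R^3$ is compact. As in [1], all maximal solutions of (2) are taken to exist on $[0,\infty)$.

Put $R_e:=R_r^\top R$, $\eta:=R_e^\top\omega_r$ and $\omega_e:=\omega-\eta$. Differentiation gives

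$$
\dot R_e=R_e\omega_e^\times,\qquad J\dot\omega_e=\Sigma\omega_e-\Upsilon+\tau, \tag{3}
$$

with $\Upsilon:=JR_e^\top z+\eta^\times J\eta$ and $\Sigma:=(J\omega_e+J\eta)^\times-\eta^\times J-J\eta^\times$. We shall use only that $\Sigma$ is skew-symmetric and continuous in $(R_e,\omega_e,\omega_r)$. The goal is to steer $(R_e,\omega_e)$ to $(I_3,0)$.

## IV. The Hybrid Feedback

Fix a potential function $U$, a nonempty finite set $\Theta\subset\mathbb R$ and $\delta>0$. Define

$$
\mu_U(R,\theta):=U(R,\theta)-\min_{\theta'\in\Theta}U(R,\theta'),\qquad \mathcal F:=\{\mu_U\le\delta\},\qquad \mathcal J:=\{\mu_U\ge\delta\}.
$$

The function $\mu_U$ is continuous, so $\mathcal F$ and $\mathcal J$ are closed. It may take negative values, as it does at $\mathcal A_o$ for the potential constructed in [1].

**Assumption 1** ([1, Assumption 1]). Every $q\in\Psi_U\setminus\{\mathcal A_o\}$ satisfies $\mu_U(q)>\delta$.

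In other words, $\mathcal A_o$ is the only critical point in $\mathcal F$.

From now on $q=(R_e,\theta)$. Given gains $k_R,k_\omega,k_\theta>0$, the feedback of [1] applies the torque $\tau=\Upsilon-k_Ra(q)-k_\omega\omega_e$. The closed loop has state $x=(q,\omega_e,R_r,\omega_r)$ and consists of (2) together with

$$
\begin{aligned}
&\dot R_e=R_e\omega_e^\times,\quad \dot\theta=-k_\theta b(q),\quad J\dot\omega_e=(\Sigma-k_\omega I_3)\omega_e-k_Ra(q), && q\in\mathcal F,\\
&\theta^+\in\operatorname*{arg\,min}_{\theta'\in\Theta}U(R_e,\theta'), && q\in\mathcal J.
\end{aligned} \tag{4}
$$

Only $\theta$ changes at a jump. The target set, the energy and the velocity along flows are

$$
\mathcal A:=\{x: q=\mathcal A_o,\ \omega_e=0\},\qquad \mathcal L(x):=k_RU(q)+\tfrac12\omega_e^\top J\omega_e,\qquad v:=(\omega_e,\dot\theta).
$$

## V. Stability Results

**Theorem 1.** *Let $k_R,k_\omega,k_\theta>0$ and let Assumption 1 hold. Then $\mathcal A$ is stable for (4). Every maximal solution is complete, has at most $\mathcal L(x(0,0))/(k_R\delta)$ jumps, and satisfies*

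$$
\text{either}\quad |x(t,j)|_{\mathcal A}\to0\quad\text{or}\quad|\theta(t,j)|\to\infty .
$$

*Consequently, $\mathcal A$ is GAS if and only if $\theta$ is bounded along every maximal solution. This is the case whenever $U$ has compact sublevel sets.*

*Proof.* See Appendix A.

The second alternative is omitted in [1, Theorem 1]. It cannot be excluded by Assumption 1, even for analytic potentials.

**Example 1.** Take

$$
U(R,\theta)=e^{-\theta}\big(\operatorname{tr}(I_3-R)+\theta^2\big),\qquad\Theta=\{0\},\qquad\delta=\tfrac12 .
$$

Here $a=0$ exactly when $R$ is symmetric, that is, when $\operatorname{tr}(I_3-R)\in\{0,4\}$. Since $b=e^{-\theta}\big(1-(\theta-1)^2-\operatorname{tr}(I_3-R)\big)$, the critical points are $(I_3,0)$ and $(I_3,2)$. Assumption 1 holds because $\mu_U(I_3,2)=4e^{-2}>\tfrac12$.

For $\theta\ge3$, however, $\mu_U(I_3,\theta)=\theta^2e^{-\theta}\le9e^{-3}<\tfrac12$. Thus $R_e\equiv I_3$, $\omega_e\equiv0$ and

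$$
\dot\theta=k_\theta\,\theta(\theta-2)e^{-\theta},\qquad\theta(0)=3,
$$

define a complete solution without jumps along which $\theta\to\infty$. Hence $\mathcal A$ is not GAS.

**Remark 1.** Theorem 1 gives all the conclusions of [1, Theorem 1] in every case where they are true. Compactness of the sublevel sets is assumed explicitly in the later paper [6, Definition 2].

A rate of convergence follows from two gradient bounds. Up to constants, they are the lower bound in [1, Assumption 2] and the bound in [1, Assumption 3]. The upper bound in [1, Assumption 2] is not needed.

**Assumption 2.** There are $c_U,c_a>0$ such that $\|a\|^2+b^2\ge c_UU$ on $\mathcal F$, and such that along flows $a(q)$ is locally absolutely continuous with $\|\frac{d}{dt}a(q)\|\le c_a\|v\|$.

As in [1], the error is measured by $\mathcal E(x):=U(q)+\|\omega_e\|^2$.

**Proposition 1.** *Let $k_R,k_\omega,k_\theta>0$ and let Assumptions 1 and 2 hold. For each compact set $\Omega\subset SO(3)\times\mathbb R\times\mathbb R^3$ there are $k,\lambda>0$ such that every solution of (4) starting in $\Omega\times\mathcal W_d$ satisfies, on its whole domain,*

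$$
\mathcal E(x(t,j))\le k\,e^{-\lambda(t+j)}\,\mathcal E(x(0,0)).
$$

*Proof.* See Appendix B.

## VI. Construction of the Potential Function

For completeness, we check the hypotheses directly for the potential of [1]. Let $A=A^\top$ have eigenvalues $0<\lambda_1\le\lambda_2<\lambda_3$ and orthonormal eigenvectors $w_1,w_2,w_3$. Set

$$
U(R,\theta)=V\big(Re^{\theta u^\times}\big)+\frac\gamma2\theta^2,\qquad V(R):=\operatorname{tr}\big(A(I_3-R)\big). \tag{5}
$$

The unit vector $u=\sum_i\alpha_iw_i$ and a constant $\Delta^*>0$ are chosen by the following rule, due to Berkane and Tayebi [5].

1. If $\lambda_1=\lambda_2$, take $\alpha_3^2=1-\lambda_1/\lambda_3$ and $\Delta^*=\lambda_1(1-\lambda_1/\lambda_3)$.
2. If $\lambda_1^{-1}\ge\lambda_2^{-1}+\lambda_3^{-1}$, take $\alpha_1=0$, $\alpha_i^2=\lambda_i/(\lambda_2+\lambda_3)$ for $i=2,3$, and $\Delta^*=\lambda_1$.
3. Otherwise, take $\Delta^*=2/(\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1})$ and $\alpha_i^2=1-\Delta^*/\lambda_i$ for $i=1,2,3$.

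**Proposition 2.** *Let $\Theta\subset[-\pi,\pi]\setminus\{0\}$ be finite and nonempty, let $\theta_M:=\max_{\theta'\in\Theta}|\theta'|$, and suppose that*

$$
0<\gamma<\frac{4\Delta^*}{\pi^2},\qquad 0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_M^2}{2}.
$$

*Then the potential (5) has compact sublevel sets and satisfies Assumptions 1 and 2. In particular, $\mathcal A$ is GAS for (4) and Proposition 1 applies.*

*Proof.* See Appendix C.

## VII. Extension to Pose Tracking on $SE(3)$

Regard $SE(3)$ as a closed set of $4\times4$ matrices. Let $\xi^\wedge\in\mathfrak{se}(3)$ be the matrix of a twist $\xi\in\mathbb R^6$, and let $\operatorname{Ad}$ and $\operatorname{ad}$ be the adjoint maps. The plant is

$$
\dot X=X\xi^\wedge,\qquad \mathbb I\dot\xi=\operatorname{ad}_\xi^\top\mathbb I\xi+u_c,\qquad \mathbb I=\mathbb I^\top>0 .
$$

The reference $(X_r,\xi_r)$ obeys the analogue of (2), again in a compact set and for all positive times. Put $X_e:=X_r^{-1}X$, $\eta:=\operatorname{Ad}_{X_e}^{-1}\xi_r$, $\xi_e:=\xi-\eta$ and $q:=(X_e,\theta)$.

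For a potential function $U$ on $SE(3)\times\mathbb R$ vanishing at $(I_4,0)$, define $a\in\mathbb R^6$ and $b$ by (1), with $Xe^{sy^\wedge}$ in place of $Re^{sy^\times}$. The feedback of [1] keeps the dynamics of $\theta$ in (4) and applies

$$
u_c=\mathbb I\operatorname{Ad}_{X_e}^{-1}z-\operatorname{ad}_\eta^\top\mathbb I\eta-k_Xa(q)-k_\xi\xi_e. \tag{6}
$$

**Theorem 2.** *Let $k_X,k_\xi,k_\theta>0$ and let Assumption 1 hold on $SE(3)\times\mathbb R$. Then Theorem 1 holds for the feedback (6), with $(k_X,\mathbb I,\xi_e)$ in place of $(k_R,J,\omega_e)$ and with $\|q\|$ in place of $|\theta|$. In particular, the target set is GAS if $U$ has compact sublevel sets.*

*Proof.* See Appendix D.

**Remark 2.** The explicit potential used on $SE(3)$ in [1] is (5) plus $\frac12\|p\|^2$, where $p$ is the translation part of $X_e$. Its critical points have $p=0$, and $\mu_U$ does not depend on $p$. With the parameters of Proposition 2, it therefore satisfies Assumption 1 and has compact sublevel sets, so the target set is GAS.

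## VIII. Conclusion

An energy balance and one average of the momentum equation suffice to analyze the basic hybrid feedback of [1]. Under the gap assumption, the only obstacle to GAS is escape of the configuration to infinity, and compact sublevel sets rule this out. Under two further gradient bounds, the same average gives a semi-global exponential rate on $SO(3)$.

## Appendix

### A. Proof of Theorem 1

*Energy balance.* Let $c:=\min\{k_\omega,k_R/k_\theta\}$. Along flows, (1), (4) and the skew-symmetry of $\Sigma$ give

$$
\dot{\mathcal L}=k_R\big(a^\top\omega_e+b\dot\theta\big)-k_\omega\|\omega_e\|^2-k_R\,a^\top\omega_e=-k_\omega\|\omega_e\|^2-\frac{k_R}{k_\theta}\dot\theta^2\le-c\|v\|^2. \tag{7}
$$

A jump lowers $\mathcal L$ by $k_R\mu_U(q)\ge k_R\delta$. Therefore

$$
\mathcal L(x(t,j))+c\int_0^t\|v\|^2\,ds+jk_R\delta\le\mathcal L(x(0,0)). \tag{8}
$$

This proves the bound on the number of jumps. It also shows that $v$ is square integrable, and that $\omega_e$, and hence $\Sigma$, is bounded. Note that $\|\dot q\|\le\sqrt2\|v\|$ along flows.

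*Stability.* Given $\epsilon>0$, let $\ell>0$ be the minimum of $\mathcal L$ on the compact set $\{|x|_{\mathcal A}=\epsilon\}$. Close enough to $\mathcal A$, one has $|x|_{\mathcal A}<\epsilon$ and $\mathcal L<\min\{\ell,k_R\delta\}$. By (8), a solution starting there neither jumps nor reaches that set. Being continuous, it remains in $\{|x|_{\mathcal A}<\epsilon\}$.

*Completeness.* Suppose that a maximal solution ends at a finite time $T$. After its last jump $q$ is bounded, because $\int_0^T\|v\|<\infty$ by Cauchy–Schwarz. So $\dot x$ is bounded there, and $x$ has a limit at $T$, which is attained by maximality. If the final $q$ lies in $\mathcal J$, the solution can jump. Otherwise $q$ lies in the open set $\{\mu_U<\delta\}$. We then continue the reference beyond $T$, and Peano's theorem, applied in a chart, continues $(q,\omega_e)$. Both cases contradict maximality.

*Convergence.* Let $I=[t,t+1]$ be an interval of flow, and put $\varphi(s):=6(s-t)(t+1-s)$. This weight is nonnegative on $I$, has integral one, and vanishes at both ends. Multiply the equation for $\omega_e$ in (4) by $\varphi$ and integrate by parts:

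$$
k_R\int_I\varphi\,a(q)\,ds=\int_I\big(\dot\varphi J+\varphi(\Sigma-k_\omega I_3)\big)\,\omega_e\,ds .
$$

Together with $b=-\dot\theta/k_\theta$, this gives

$$
\Big\|\int_I\varphi\,a(q)\,ds\Big\|+\Big|\int_I\varphi\,b(q)\,ds\Big|\le C\int_I\|v\|\,ds, \tag{9}
$$

where $C$ depends only on the system and an upper bound for $\mathcal L(x(0,0))$.

Consider a maximal solution after its last jump, and omit the index $j$. If $|\theta|$ does not tend to infinity, there are times $t_n\to\infty$ such that $q(t_n)$ converges to some $q^*\in\mathcal F$. On $I_n:=[t_n,t_n+1]$, square integrability of $v$ gives

$$
\varepsilon_n:=\int_{I_n}\|v\|\,ds\le\Big(\int_{t_n}^\infty\|v\|^2\,ds\Big)^{1/2}\to0 .
$$

Since $\|\dot q\|\le\sqrt2\|v\|$, it follows that $\sup_{I_n}\|q-q^*\|\to0$. Passing to the limit in (9) yields $a(q^*)=0$ and $b(q^*)=0$. By Assumption 1, $q^*=\mathcal A_o$.

Each $I_n$ contains a time at which $\|\omega_e\|\le\varepsilon_n$, so the solution comes arbitrarily close to $\mathcal A$. By stability, it converges to $\mathcal A$.

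The criterion for GAS follows at once. If $U$ has compact sublevel sets, then $\theta$ is bounded, because $k_RU\le\mathcal L(x(0,0))$ by (8). ∎

### B. Proof of Proposition 1

Let $\mathcal L^*$ be the maximum of $\mathcal L$ on $\Omega\times\mathcal W_d$. The constants below depend only on $\mathcal L^*$ and the system.

Take a unit interval of flow $I$, and let $\mathcal L_0$ and $\mathcal L_1$ be the energies at its beginning and end. By Assumption 2, $a(q)$ varies on $I$ by at most $c_a\int_I\|v\|$. By (9), its weighted mean has norm at most $C\int_I\|v\|$. Hence

$$
\sup_I\|a(q)\|^2\le(C+c_a)^2\int_I\|v\|^2\,ds .
$$

Assumption 2 also gives $\mathcal L\le C_1(\|a\|^2+\|v\|^2)$ along flows. Using (7), we obtain

$$
\mathcal L_1\le\int_I\mathcal L\,ds\le C_2\int_I\|v\|^2\,ds\le\frac{C_2}{c}(\mathcal L_0-\mathcal L_1).
$$

Thus $\mathcal L_1\le\rho\mathcal L_0$ with $\rho:=C_2/(c+C_2)\in(0,1)$.

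Up to the hybrid time $(t,j)$, at most $j$ of the intervals $(n,n+1)$, $0\le n<\lfloor t\rfloor$, contain a jump. Moreover $j\le N:=\mathcal L^*/(k_R\delta)$. Since $\mathcal L$ never increases,

$$
\mathcal L(x(t,j))\le\rho^{\,t-1-j}\mathcal L(x(0,0))\le\rho^{-1-2N}\rho^{\,t+j}\mathcal L(x(0,0)).
$$

Each of $\mathcal L$ and $\mathcal E$ is bounded by a constant multiple of the other, so the claim holds with $\lambda=-\ln\rho$. ∎

### C. Proof of Proposition 2

The sublevel sets are compact because $U\ge\gamma\theta^2/2$.

Put $B:=\operatorname{tr}(A)I_3-A>0$. At the rotation with unit quaternion $(y_0,y)$, one has $V=2y^\top By$. The critical points of a quadratic form on a sphere are its unit eigenvectors. Those of $V$ are therefore the identity, which is a nondegenerate minimum, and the half turns $R_w$ about the unit eigenvectors $w$ of $A$.

The diffeomorphism $(R,\theta)\mapsto(Re^{\theta u^\times},\theta)$ fixes each point with $\theta=0$ and transforms $U$ into $V(R)+\gamma\theta^2/2$. Hence $U$ is a potential function with a nondegenerate minimum at $\mathcal A_o$, and its other critical points are the pairs $(R_w,0)$.

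The quaternion of $R_we^{\theta u^\times}$ has vector part $\cos(\theta/2)\,w+\sin(\theta/2)\,w\times u$. Since $w^\top B(w\times u)=0$,

$$
V(R_w)-V\big(R_we^{\theta u^\times}\big)=2\sin^2(\theta/2)\,\Delta(w),\qquad \Delta(w):=w^\top Bw-(w\times u)^\top B(w\times u).
$$

Write $\beta_i:=\lambda_i(1-\alpha_i^2)$. For $\{i,j,k\}=\{1,2,3\}$,

$$
\Delta(\pm w_i)=\lambda_j+\lambda_k-\alpha_j^2(\lambda_i+\lambda_j)-\alpha_k^2(\lambda_i+\lambda_k)=\beta_j+\beta_k-\beta_i .
$$

This is at least $\Delta^*$ in each of the three cases:

1. Here $\beta_3=\lambda_1$, $\beta_1+\beta_2=\lambda_1+\Delta^*$ and $|\beta_1-\beta_2|\le\lambda_1-\Delta^*$. These relations hold for every orthonormal basis $w_1,w_2$ of the double eigenspace, so all unit eigenvectors are covered.
2. Here $\Delta^*=\beta_1\le\beta_2=\beta_3=(\lambda_2^{-1}+\lambda_3^{-1})^{-1}$.
3. Here $\beta_1=\beta_2=\beta_3=\Delta^*$.

Since $\sin(\theta_M/2)\ge\theta_M/\pi$, we get

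$$
\mu_U(R_w,0)\ge\frac{2\Delta^*\theta_M^2}{\pi^2}-\frac\gamma2\theta_M^2>\delta,
$$

which is Assumption 1.

Finally, $\mu_U-\gamma\theta^2/2$ is bounded, so $\mathcal F$ is compact. The second bound of Assumption 2 follows because $a$ is smooth. The ratio $(\|a\|^2+b^2)/U$ is continuous and positive on $\mathcal F\setminus\{\mathcal A_o\}$, and nondegeneracy bounds it away from zero near $\mathcal A_o$. Compactness now gives the first bound. ∎

### D. Proof of Theorem 2

We have $\dot X_e=X_e\xi_e^\wedge$ and $\dot\eta=\operatorname{ad}_\eta\xi_e+\operatorname{Ad}_{X_e}^{-1}z$. Substituting (6) gives

$$
\mathbb I\dot\xi_e=(\Sigma-k_\xi I_6)\xi_e-k_Xa(q),\qquad \Sigma y:=\operatorname{ad}_y^\top\mathbb I(\xi_e+\eta)+\big(\operatorname{ad}_\eta^\top\mathbb I-\mathbb I\operatorname{ad}_\eta\big)y .
$$

The matrix $\Sigma$ is continuous in the state, and $y^\top\Sigma y=0$ because $\operatorname{ad}_yy=0$. Also $\|\dot X_e\|=\|\xi_e^\wedge\|\le\sqrt2\|\xi_e\|$, so $\|\dot q\|\le\sqrt2\|v\|$ still holds.

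Appendix A therefore applies with two adjustments. The convergent sequence $q(t_n)$ is now obtained from the assumption that $\|q\|$ does not tend to infinity. Also, $\Sigma$ is now known to be bounded only while $q$ is bounded. This suffices, since the bound on $\Sigma$ is used only on the final interval in the completeness step and on the intervals $I_n$. On these intervals, the bound on $q$ follows from $\|\dot q\|\le\sqrt2\|v\|$ alone. ∎
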